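# A Corrector-Predictor Interior Point Algorithm for $P_*(\kappa)$-LCP with Additive Dependence on the Handicap

Claude

*Autonomous unpublished manuscript*

*We present an interior point algorithm for $P_*(\kappa)$-linear complementarity problems. It starts from any given strictly feasible point and does not use the value of $\kappa$. In exact arithmetic, it reaches a prescribed accuracy after solving*

$$O\Big(\sqrt n\,L+\sqrt{n(1+\kappa)}\,\min\{L,\ n\log(n(1+\kappa))\}\Big)$$

*linear systems of order $n$. Here $L$ is the logarithm of the required gap reduction plus the logarithm of the imbalance of the starting point. The cost is therefore the classical $O(\sqrt nL)$ of monotone problems, plus a term bounded by a polynomial in $n$ and $\kappa$ alone. The corrector and predictor steps are convex problems over boxes. A slower safeguard step is taken only when they fail. Once an internal parameter has adapted to the problem, this happens at most $n$ times.*

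***Keywords**: Linear complementarity problem, Interior point method, Corrector-predictor algorithm, Handicap, Polynomial complexity.*

## 1. Introduction

Interior point methods (IPMs) solve monotone linear complementarity problems (LCPs) in $O(\sqrt nL)$ iterations, where $L$ measures the number of digits of accuracy. Kojima et al. [7] extended this theory to $P_*(\kappa)$-LCPs and obtained the bound $O((1+\kappa)\sqrt nL)$. Miao [11] attained the same bound with a predictor-corrector method. Liu and Potra [9] attained it in a wide neighborhood of the central path without knowledge of the handicap $\kappa$, and Potra [13] did so in the neighborhood of Ai and Zhang [1]. Kheirfam and Chitsaz [6] combined that neighborhood with a search along ellipses. By their main theorem, each iteration multiplies the gap by at most $1-c/((1+2\kappa)\sqrt n)$, where $c>0$ depends on the neighborhood. This again gives $O((1+\kappa)\sqrt nL)$ iterations.

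The dependence on $\kappa$ was improved only recently. Ma, Végh and Vladu [10] showed that

$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$

Newton steps reduce the gap by a constant factor. In a different direction, E.-Nagy and Végh [3] used the ellipsoid method to replace $\kappa$ by the best handicap obtainable through row scaling.

In the iteration bounds of [6, 7, 9, 10, 11, 13], a power of $1+\kappa$ is paid for every digit of accuracy. Some of these methods converge superlinearly, so that on a fixed instance the later digits are eventually cheap. However, the onset of that regime depends on the data, and no bound on it that is polynomial in $n$ and $\kappa$ is known.

Here, we show that the handicap has to be paid for only a bounded number of digits. Our algorithm solves

$$O\Big(\sqrt n\,L+n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))\Big)$$

linear systems, counting all inner steps. The second term is independent of the accuracy, of the right-hand side and of the strictly feasible starting point. To our knowledge, this is the first bound polynomial in $n$, $\kappa$ and $L$ in which the coefficient of $L$ is free of the handicap. The count is also always $O(\sqrt{n(1+\kappa)}\,L)$, and the additive bound is the better of the two when $L\gg n\log(n(1+\kappa))$. For example, if $\kappa=n$ and $L=n^2$, the bounds of [6] and [10] are of order $n^{7/2}$, the product $\sqrt{n(1+\kappa)}\,L$ is of order $n^3$, and our bound is of order $n^{5/2}$.

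The algorithm guesses, for each complementary pair, which variable should decrease. The predictor step pushes the guessed variables down by solving a linear program, and the corrector step restores a weak form of centrality. The cost of these steps per digit does not involve $\kappa$. If they fail, a safeguard step follows the central path for a while and revises the guess. We prove that, once an internal parameter is large enough, every failure is caused by a variable that is never guessed again.

Several ingredients come from earlier work. Charging each expensive phase to an irreversible event goes back to Tardos [14] and to Vavasis and Ye [16]. Comparing centers with coordinatewise maxima is in the spirit of Allamigeon et al. [2]. The guess is a long-range form of the Tapia indicator [4]. The safeguard step combines target following [5] with scaled projected gradient steps of the kind used by Kojima, Megiddo and Ye [8]. Unlike the method of [6], ours uses no arcs and is not confined to a fixed wide neighborhood.

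Section 2 collects notation and basic facts. Section 3 describes the algorithm. Section 4 analyzes its three kinds of steps and proves the complexity bound. Section 5 concludes the paper.

## 2. Preliminaries

Let $n\ge2$, $M\in R^{n\times n}$ and $q\in R^n$. The LCP asks for $z=(x,s)\in R^{2n}$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge0 .$$

We assume that $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$. With $\chi:=1+4\kappa$, this means that

$$\sum_{i:\ \xi_i(M\xi)_i<0}|\xi_i(M\xi)_i|\ \le\ \chi\sum_{i:\ \xi_i(M\xi)_i>0}\xi_i(M\xi)_i,\qquad\forall\xi\in R^n. \tag{1}$$

The feasible set, the strictly feasible set and the solution set are

$$\mathcal F:=\{z\ge0: s=Mx+q\},\quad \mathcal F^0:=\{z\in\mathcal F:z>0\},\quad \mathcal F^*:=\{z\in\mathcal F:x^Ts=0\}.$$

We assume that a point $z^0\in\mathcal F^0$ is given. Products, quotients and maxima of vectors are taken componentwise, and $e$ is the vector of ones. For $j\in\{1,\dots,2n\}$, we write $j'=j\pm n$ for the complementary index. Thus $z_jz_{j'}$ is one of the products $x_is_i$. We set

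$$g(z):=x^Ts,\qquad \mu(z):=\frac{g(z)}n,\qquad \pi(z):=\min_i x_is_i,\qquad \rho(z):=\frac{g(z)}{\pi(z)} .$$

The *imbalance* $\rho(z)$ is defined on $\mathcal F^0$ and is at least $n$. The starting point in [6] lies in the Ai-Zhang neighborhood

$$\mathcal N^-_{2,\tau}(\alpha):=\{z\in\mathcal F^0:\ \|\min\{xs-\tau\mu(z)e,\,0\}\|_2\le\alpha\tau\mu(z)\},\qquad 0<\alpha<1,\quad 0<\tau\le\tfrac14 .$$

Its points satisfy $xs\ge(1-\alpha)\tau\mu(z)e$, and hence

$$\rho(z)\le\frac{n}{(1-\alpha)\tau}. \tag{2}$$

We use two known facts.

**Lemma 1.** Let $M$ be a $P_*(\kappa)$-matrix and let $\mathcal F^0\neq\emptyset$.

(a) [7, Chapter 4] The set $\mathcal F^*$ is nonempty, and for every $w>0$ there is a point $z\in\mathcal F^0$ with $xs=w$.

(b) ([15]; see also [10, Theorem 2.6]) The matrix $M^T$ is a $P_*(\kappa)$-matrix.

The next estimate is also standard. We include its short proof.

**Lemma 2.** For all $z,\tilde z\in\mathcal F$ and every index $j$,

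$$z_{j'}\,\tilde z_j\le\chi\,\big(g(z)+g(\tilde z)\big).$$

**Proof.** Let

$$d_i:=(x_i-\tilde x_i)(s_i-\tilde s_i)=x_is_i+\tilde x_i\tilde s_i-(x_i\tilde s_i+\tilde x_is_i). \tag{3}$$

The positive $d_i$ sum to at most $g(z)+g(\tilde z)$. By (1), $-\sum_id_i\le4\kappa(g(z)+g(\tilde z))$. Summing (3) over $i$ gives $x^T\tilde s+\tilde x^Ts\le\chi(g(z)+g(\tilde z))$, and all terms on the left are nonnegative. □

Every search direction below minimizes a strictly convex separable quadratic function over the subspace $\Delta s=M\Delta x$. It is obtained from one system

$$(D_1+M^TD_2M)\Delta x=r, \tag{4}$$

with positive diagonal matrices $D_1$ and $D_2$. We measure complexity by the total number of such systems. Each of them, with the accompanying work, takes $O(n^3)$ operations, as does one iteration of [6]. Arithmetic is exact and includes square roots.

## 3. Corrector-Predictor Algorithm

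The algorithm maintains a point $z\in\mathcal F^0$, a parameter $K\ge40n^2$, and a set $N\subset\{1,\dots,2n\}$ containing exactly one index from each pair $\{j,j'\}$. The set $N$ is the current guess of the variables that should decrease.

For $b\in R^{2n}$, let $\mathcal P(b):=\{p\in\mathcal F:p\le b\}$. We need two convex tasks, whose cost is bounded in Lemma 3.

- **Task A.** Find $\bar z\in\mathcal P(b)\cap\mathcal F^0$ such that $p\le10n\,\bar z$ for all $p\in\mathcal P(b)$.
- **Task B.** Given $0\ne c\ge0$ and $\eta>0$, find $\hat z\in\mathcal P(b)$ such that $c^T\hat z\le c^Tp+\eta$ for all $p\in\mathcal P(b)$.

The **corrector step** starts from $z$ and computes $\bar z$ by Task A, with

$$b_j=2\sqrt{g(z)\,z_j/z_{j'}},\qquad j=1,\dots,2n. \tag{5}$$

The **predictor step** starts from $\bar z$ and computes $\hat z$ by Task B, with

$$b_j=\frac{K\,g(\bar z)}{\bar z_{j'}},\qquad c^Tp=\sum_{j\in N}\frac{p_j}{\bar z_j},\qquad \eta=K^{-3}. \tag{6}$$

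It returns $z^+:=(1-\eta)\hat z+\eta\bar z\in\mathcal F^0$. This point is *accepted* if

$$g(z^+)\le g(z)/K\qquad\text{and}\qquad\rho(z^+)\le K^{14}. \tag{7}$$

Otherwise it is *rejected*, and a **safeguard step** is taken from $z$.

The safeguard step moves a point $(x,s)$ together with a target vector $w>0$. Initially $(x,s)=z$ and $w=xs$, and we fix $m:=\max_iw_i$. Define

$$\sigma_i:=2\Big(\frac{x_is_i}{w_i}-1\Big),\qquad \delta_i:=1-\sigma_i^2,\qquad f_i:=\frac{2\sigma_i(2+\sigma_i)}{\delta_i},\qquad \Psi:=-\sum_{i=1}^n\log\delta_i .$$

We will show that $|\sigma_i|<1$ throughout. Writing $u=\Delta x/x$ and $v=\Delta s/s$, we repeatedly solve

$$\min\Big\{\sum_if_i(u_i+v_i)+\frac12\sum_i\frac{u_i^2+v_i^2}{\delta_i^2}\ :\ \Delta s=M\Delta x\Big\} \tag{8}$$

and put $\lambda:=\big(\sum_i(u_i^2+v_i^2)/\delta_i^2\big)^{1/2}$.

If $\lambda>\frac12$, we make a *descent move*, adding $(\Delta x,\Delta s)/(320\lambda)$ to $(x,s)$. If $\lambda\le\frac12$, we make a *target move*, using

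$$w_{\min}:=\min_iw_i,\qquad I:=\{i:w_i\le2w_{\min}\},\qquad \theta:=\frac1{40\sqrt n\,(1+\|f_I\|_2)} .$$

There are two stages.

1. Until $w=me$, a target move replaces $w$ by $\max\{w,\ \min\{(1+\theta)w_{\min},\,m\}e\}$. The point held at the end of this stage is $z^{(1)}$.
2. Then, until $w=K^{-30}me$, a target move replaces $w$ by $\max\{w_{\min}/(1+\theta),\ K^{-30}m\}e$. The point held at the end of this stage is $z^{(2)}$.

The safeguard step returns $z^{(2)}$ and a new set $N$. From each pair, this set takes the index $j$ with the smaller ratio $z^{(2)}_j/z^{(1)}_j$, with ties broken arbitrarily. The complete method is given in Fig. 1.

> **Algorithm 1: A corrector-predictor algorithm with safeguard**
>
> **Input:** a point $z^0\in\mathcal F^0$ and an accuracy $0<\varepsilon\le\mu(z^0)$.
>
> *(initialization)*
>
> 1. Set $z\leftarrow z^0$ and $K\leftarrow40n^2$.
> 2. Compute $\bar z$ by a corrector step from $z$. If $\rho(\bar z)\le\rho(z)^{3/4}$, set $z\leftarrow\bar z$ and repeat this line.
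> 3. Take a safeguard step from $z$ to obtain a new $z$ and the set $N$.
>
> **while** $\mu(z)>\varepsilon$ **do**
>
> 4. *(corrector step)* Compute $\bar z$ from $z$.
> 5. *(predictor step)* Compute $z^+$ from $\bar z$.
> 6. If (7) holds, set $z\leftarrow z^+$. Otherwise, take a safeguard step from $z$ to update $z$ and $N$.
> 7. If $n+1$ rejections have occurred with the current value of $K$, set $K\leftarrow K^2$.
>
> **end while**

**Fig. 1.** Algorithm 1

Tasks A and B are solved by the classical barrier method [12, Chapter 4]. The following lemma records the form that we need.

**Lemma 3.** Let $z\in\mathcal F^0$ be given, with $2z\le b\le\Gamma z$ for some $\Gamma\ge2$. Then Task A can be solved with $O(\sqrt n\log(n\Gamma))$ systems. Task B needs $O(\sqrt n\log(2+n\,c^Tb/\eta))$ further systems.

**Proof.** Consider $F(p):=-\sum_j\log p_j-\sum_j\log(b_j-p_j)$ on the points of $\mathcal F$ with $0<p<b$. For a direction $d=(\Delta x,M\Delta x)$, let

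$$r:=\big(d/p,\ -d/(b-p)\big)\in R^{4n}.$$

Then $\nabla F(p)^Td=-e^Tr$, and the local norm of $d$ is $\|r\|_2$. In the dual local norm, we therefore have $\|\nabla F(p)\|_p^*\le2\sqrt n$, and $\|a\|_p^*\le a^Tb$ for every $a\ge0$.

Let $\nu(p,a):=\|a+\nabla F(p)\|_p^*$. If $\nu=\nu(p,a)\le\frac14$, a Newton step for $a^Tp+F(p)$ stays in the domain and reduces $\nu$ to at most $(\nu/(1-\nu))^2\le\frac19$ [12, Theorem 4.1.14]. If $\nu(p,a)\le\frac19$, then $\|a\|_p^*\le2\sqrt n+\frac19$, so

$$\nu\Big(p,\big(1\pm\tfrac1{16\sqrt n}\big)a\Big)\le\tfrac19+\tfrac18+\tfrac1{144}<\tfrac14 .$$

Hence one system suffices to multiply $a$ by $1\pm1/(16\sqrt n)$ while keeping $\nu\le\frac19$.

For Task A, start at $z$ with $a=-\nabla F(z)$. Then $\nu=0$ and $0\le a_j\le1/z_j$, so $a^Tb\le2n\Gamma$. Shrink $a$ until $a^Tb\le\frac19$. At that moment $\nu(p,0)\le\frac29$, and one Newton step for $F$ gives $\bar z$ with $\nu(\bar z,0)\le\frac19$.

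Let $p\in\mathcal P(b)$, and form $r$ at $\bar z$ for $d=p-\bar z$. Then $r\ge-e$ and $e^Tr\le\|r\|_1/9$. Therefore

$$\|r\|_1\le e^Tr+8n\le\|r\|_1/9+8n .$$

This gives $\|r\|_1\le9n$, and so $p\le10n\,\bar z$.

For Task B, continue from $\bar z$ with $a=tc$ and $t=1/(9c^Tb)$. Here $\nu\le\frac29$. Take one Newton step, and then enlarge $t$ until $t\ge5n/\eta$. Let $\hat z$ be the final point. For $p\in\mathcal P(b)$, form $r$ at $\hat z$ for $d=p-\hat z$. Since $r\ge-e$,

$$t\,c^T(p-\hat z)\ge e^Tr-\tfrac19\|r\|_1\ge-\tfrac{10}9\cdot4n\ge-5n .$$

Thus $c^T\hat z\le c^Tp+\eta$. □

## 4. Analysis of the Algorithm

The constant

$$K_*:=40\chi n^2$$

is used only in the analysis. We also fix one solution $z^*\in\mathcal F^*$.

### 4.1. Analysis of the Corrector Step

Up to a factor polynomial in $n$ and $\chi$, the corrector step replaces the imbalance by its square root.

**Lemma 4.** A corrector step from $z\in\mathcal F^0$ uses $O(\sqrt n\log\rho(z))$ systems. Its output satisfies

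$$g(\bar z)\le4n\,g(z),\qquad \rho(\bar z)\le400n^3\rho(z),\qquad \pi(\bar z)\ge\frac{g(z)}{K_*^2\sqrt{\rho(z)}} . \tag{9}$$

**Proof.** Write $g$, $\pi$ and $\rho$ for the values at $z$. By (5), $b_j=2z_j\sqrt{g/(z_jz_{j'})}$, so $2z\le b\le2\sqrt\rho\,z$. The cost follows from Lemma 3 and $\rho\ge n$.

Since $b_jb_{j'}=4g$, the first inequality in (9) holds. Since $z\in\mathcal P(b)$, we have $\bar z\ge z/(10n)$, which gives the second.

For the third, let $\gamma:=g/\sqrt\rho=\sqrt{g\pi}$. By Lemma 1(a), there is $\tilde z\in\mathcal F^0$ with $\tilde x\tilde s=\max\{xs,\gamma e\}$. By the arithmetic-geometric mean inequality, the numbers $d_i$ in (3) satisfy

$$d_i\le\big(\sqrt{\tilde x_i\tilde s_i}-\sqrt{x_is_i}\big)^2\le\gamma .$$

Hence (1) gives $-d_i\le\chi n\gamma$ for every $i$. Both $x_is_i$ and $\gamma$ are at most $\sqrt{g\,x_is_i}$, so (3) yields

$$x_i\tilde s_i+\tilde x_is_i\le2x_is_i+\gamma+\chi n\gamma\le4\chi n\sqrt{g\,x_is_i}.$$

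This implies $\tilde z\le2\chi n\,b$. With $t=1/(4\chi n)$, the point $(1-t)z+t\tilde z$ therefore lies in $\mathcal P(b)$. By Task A,

$$\bar z\ge\frac{t\tilde z}{10n}=\frac{\tilde z}{K_*},$$

and so $\pi(\bar z)\ge\gamma/K_*^2$. □

### 4.2. Analysis of the Predictor Step

For large $K$, a rejection shows that some variable in $N$ is not far above its value at $z^*$.

**Lemma 5.** Suppose that $\rho(z)\le K^{14}$. The corrector and predictor steps together use $O(\sqrt n\log K)$ systems. If, in addition, $K\ge K_*$, then

$$\pi(\bar z)\ge K^{-9}g(z), \tag{10}$$

and $z^+$ can be rejected only if

$$z_j^*>K^{-3}\bar z_j\quad\text{for some }j\in N. \tag{11}$$

**Proof.** By (9) and $K\ge40n^2$, we have $\rho(\bar z)\le K^{16}$. Thus the data in (6) satisfy $2\bar z\le b\le K^{17}\bar z$ and $c^Tb\le nK^{17}$. The cost follows from Lemmas 3 and 4.

Now let $K\ge K_*$. Then (10) follows from (9). Suppose that (11) fails. We show that (7) holds.

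By Lemma 2, $\bar z_{j'}z_j^*\le\chi g(\bar z)$ for every $j$, so $z^*\in\mathcal P(b)$. Moreover, $c^Tz^*\le n\eta$ and $c^T\bar z=n$. Hence

$$c^Tz^+\le(n\eta+\eta)+n\eta\le3n\eta .$$

Since $z^+\in\mathcal P(b)$, we obtain

$$g(z^+)=\sum_{j\in N}z_j^+z_{j'}^+\le\sum_{j\in N}z_j^+b_{j'}=K\,g(\bar z)\,c^Tz^+\le\frac{12n^2}{K^2}\,g(z)\le\frac{g(z)}K .$$

Finally, $z^+\ge\eta\bar z$ and (10) give $\pi(z^+)\ge K^{-15}g(z)$. Therefore $\rho(z^+)\le K^{14}$. □

### 4.3. Analysis of the Safeguard Step

Note that $2+\sigma_i=2x_is_i/w_i$. The next lemma bounds the change in one term of $\Psi$.

**Lemma 6.** Let $|\sigma|<1$, $\delta=1-\sigma^2$ and $f=2\sigma(2+\sigma)/\delta$. For scalars $u,v$ with $|u|,|v|\le\delta/40$, define $\sigma_+$ by $2+\sigma_+=(2+\sigma)(1+u)(1+v)$. Then $|\sigma_+|<1$ and

$$-\log(1-\sigma_+^2)\le-\log\delta+f(u+v)+80\,\frac{u^2+v^2}{\delta^2}.$$

**Proof.** Let $h:=\sigma_+-\sigma=(2+\sigma)(u+v+uv)$. Then $|h|\le3\cdot\frac{81}{80}(|u|+|v|)$, so $|h|\le\delta/4$ and $h^2\le19(u^2+v^2)$. Since $1\pm\sigma\ge\delta/2$, we have $|h|/(1\pm\sigma)\le\frac12$. In particular, $|\sigma_+|<1$.

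Using $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$, we get

$$-\log\frac{1-\sigma_+^2}{\delta}=-\log\Big(1-\frac h{1-\sigma}\Big)-\log\Big(1+\frac h{1+\sigma}\Big)\le\frac{2\sigma h}\delta+\frac{4h^2}{\delta^2}.$$

Here $2\sigma h/\delta=f(u+v)+fuv$, and $|f|\le6/\delta$ gives $|fuv|\le3(u^2+v^2)/\delta^2$. The claim follows, since $3+4\cdot19\le80$. □

The following lemma shows that the target moves are not too short.

**Lemma 7.** If $|\sigma_i|<1$ for all $i$ and $\lambda\le\frac12$, then $\|f_I\|_2\le5\sqrt\chi$.

**Proof.** Let $Y_i:=f_i+u_i/\delta_i^2$ and $Z_i:=f_i+v_i/\delta_i^2$. The optimality condition of (8) is $Y/x+M^T(Z/s)=0$. By Lemma 1(b), we may apply (1) to $M^T$ with $\xi=Z/s$. This gives

$$\sum_{Y_iZ_i>0}\frac{Y_iZ_i}{x_is_i}\le\chi\sum_{Y_iZ_i<0}\frac{|Y_iZ_i|}{x_is_i}. \tag{12}$$

Put $\lambda_i:=\sqrt{u_i^2+v_i^2}/\delta_i$, so that $\sum_i\lambda_i^2\le\frac14$. We have

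$$|Y_i-f_i|\le\frac{\lambda_i}{\delta_i},\qquad |Z_i-f_i|\le\frac{\lambda_i}{\delta_i},\qquad \frac{2|\sigma_i|}{\delta_i}\le|f_i|\le\frac{6|\sigma_i|}{\delta_i}.$$

Let $A:=\{i:|\sigma_i|\ge\lambda_i\}$. For $i\in A$, both $Y_i$ and $Z_i$ lie within $|f_i|/2$ of $f_i$, so $Y_iZ_i\ge f_i^2/4$. For $i\notin A$, we have $|\sigma_i|<\frac12$ and $\delta_i>\frac34$. In that case,

$$|f_i|\le8\lambda_i,\qquad -Y_iZ_i\le\frac{(Y_i-Z_i)^2}4\le\frac{\lambda_i^2}{2\delta_i^2}\le\lambda_i^2 .$$

Since $x_is_i\ge w_{\min}/2$ for all $i$, the right-hand side of (12) is at most $\chi/(2w_{\min})$. Since $x_is_i\le3w_{\min}$ for $i\in I$, the left-hand side is at least $\sum_{i\in I\cap A}f_i^2/(12w_{\min})$. Hence $\sum_{i\in I\cap A}f_i^2\le6\chi$. Together with $\sum_{i\notin A}f_i^2\le16$, this gives $\|f_I\|_2^2\le22\chi$. □

**Lemma 8.** A safeguard step from $z\in\mathcal F^0$ is well defined and uses $O(\sqrt{n\chi}\,\log(K\rho(z)))$ systems. The points $z^{(1)}$ and $z^{(2)}$ lie in $\mathcal F^0$ and satisfy

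$$g(z^{(1)})\le2n\,g(z),\qquad g(z^{(2)})\le g(z)/K,\qquad \rho(z^{(2)})\le3n. \tag{13}$$

Moreover, every index $j$ in the new set $N$ satisfies

$$z_j^{(2)}<K^{-14}z_j^{(1)}. \tag{14}$$

**Proof.** Initially $\sigma=0$ and $\Psi=0$. We show that each move preserves strict feasibility and the inequalities $|\sigma_i|<1$.

A descent move keeps $s=Mx+q$ and changes $x_i$ and $s_i$ by relative amounts of at most $\delta_i/320$. Thus Lemma 6 applies. At the minimizer of (8), we have $\sum_if_i(u_i+v_i)=-\lambda^2$. The change in $\Psi$ is therefore at most

$$-\frac\lambda{320}+\frac{80}{320^2}\le-\frac1{1280}.$$

A target move changes $w_i$ only for $i\in I$. It multiplies $2+\sigma_i$ by a factor $1+a_i$ with $|a_i|\le\theta$. Since $1/\delta_i=1+\sigma_i^2/\delta_i\le1+|f_i|$, we have $\theta/\delta_i\le1/(40\sqrt n)$ for $i\in I$. Lemma 6 applies with $(u,v)=(a_i,0)$, and $\Psi$ increases by at most

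$$\theta\sqrt n\,\|f_I\|_2+\frac{80n}{1600n}\le\frac1{10}.$$

As $\Psi\ge0$, the number of descent moves never exceeds $128$ times the number of target moves made so far. By Lemma 7, $\theta\ge1/(240\sqrt{n\chi})$. The first stage raises $w_{\min}$ by a factor of at most $\rho(z)$, and the second lowers it by the factor $K^{30}$. This proves the bound on the number of systems.

The products $x_is_i$ lie in $(\frac12m,\frac32m)$ at $z^{(1)}$, and in $(\frac12K^{-30}m,\frac32K^{-30}m)$ at $z^{(2)}$. Since $m\le g(z)$, this gives (13). For $j\in N$, it also gives

$$\bigg(\frac{z_j^{(2)}}{z_j^{(1)}}\bigg)^2\le\frac{z_j^{(2)}z_{j'}^{(2)}}{z_j^{(1)}z_{j'}^{(1)}}\le3K^{-30}<K^{-28},$$

which is (14). □

### 4.4. Complexity Bound

An *iteration* is one pass through the while loop. By (7) and (13), every iteration starts with $\rho(z)\le K^{14}$ and divides $g(z)$ by at least $K$. The next lemma is the reason why the handicap enters the bound additively.

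**Lemma 9.** With any fixed value $K\ge K_*$, at most $n$ rejections occur. Consequently, $K\le K_*^2$ throughout the algorithm.

**Proof.** Consider an iteration with this value of $K$ that ends in a rejection. Let $z$ be its starting point and $\bar z$ its corrector point. By Lemma 5, some $j\in N$ satisfies $z_j^*>K^{-3}\bar z_j$. We charge the rejection to $j$.

Now consider the safeguard step of this iteration, or of any later iteration with the same $K$. It starts from a point whose gap is at most $g(z)$, so (13) gives $g(z^{(1)})\le2n\,g(z)$. By Lemma 2 and (9),

$$\bar z_{j'}\,z_j^{(1)}\le\chi\big(g(\bar z)+g(z^{(1)})\big)\le6\chi n\,g(z)\le K\,g(z).$$

By (10), $\bar z_j\bar z_{j'}\ge K^{-9}g(z)$. Dividing these two inequalities, we find

$$z_j^{(1)}\le K^{10}\bar z_j<K^{13}z_j^* .$$

On the other hand, Lemma 2 gives $z_{j'}^{(2)}z_j^*\le\chi g(z^{(2)})$. Hence, by (13),

$$z_j^*\le\chi\,\rho(z^{(2)})\,z_j^{(2)}\le K\,z_j^{(2)} .$$

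Therefore $z_j^{(2)}>K^{-14}z_j^{(1)}$. By (14), this safeguard step does not put $j$ into $N$.

The set $N$ changes only in safeguard steps. So $j$ leaves $N$ in the iteration under consideration and does not return while $K$ keeps its value. Different rejections are thus charged to different indices in the support of $z^*$. By complementarity, this support has at most $n$ elements.

It follows that $K$ is squared only when $K<K_*$. Its initial value is at most $K_*$, which proves the last claim. □

**Theorem 1.** Let $n\ge2$, let $M$ be a $P_*(\kappa)$-matrix, and let $z^0\in\mathcal F^0$. For $0<\varepsilon\le\mu_0:=\mu(z^0)$, put

$$L:=\log\frac{\mu_0}\varepsilon+\log\rho(z^0).$$

Algorithm 1, which does not use $\kappa$, is well defined and returns a point $z\in\mathcal F^0$ with $\mu(z)\le\varepsilon$. The total number of systems (4) that it solves is

$$O\Big(\sqrt n\,L+\sqrt{n(1+\kappa)}\,\min\big\{L,\ n\log(n(1+\kappa))\big\}\Big), \tag{15}$$

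with an absolute implied constant.

**Proof.** Note that $L\ge\log n$ and $\log K_*=O(\log(n(1+\kappa)))$.

*Initialization.* Let $\rho_0,\rho_1,\dots$ be the imbalances of the points from which line 2 takes a corrector step. They satisfy $2\le n\le\rho_l\le\rho_0^{(3/4)^l}$. Hence line 2 terminates, and $\sum_l\log\rho_l\le4\log\rho_0$. By Lemma 4, it uses $O(\sqrt nL)$ systems. Each pass multiplies the gap by at most $4n\le\rho_l^3$, so the gap grows by a factor of at most $\rho_0^{12}$ in total.

When line 2 stops, (9) gives

$$\rho(z)^{3/4}<\rho(\bar z)\le4nK_*^2\sqrt{\rho(z)}\le K_*^3\sqrt{\rho(z)} .$$

Thus $\rho(z)\le\min\{\rho_0,K_*^{12}\}$. By Lemma 8, line 3 uses $O(\sqrt{n\chi}\,\min\{L,\log K_*\})$ systems. The while loop is reached with $\log(\mu(z)/\varepsilon)\le12L$.

*Corrector and predictor steps.* Each iteration divides the gap by at least $40n^2$, so the loop terminates. If it is never executed, we are done. Otherwise, let $K_1,\dots,K_T$ be the values of $K$ at the start of the iterations. The last iteration starts with $\mu(z)>\varepsilon$, so $\sum_{k<T}\log K_k\le12L$. Also, $K_1=40n^2$, and $K_T\le K_{T-1}^2$ if $T>1$. Therefore

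$$S:=\sum_{k=1}^T\log K_k\le36L+\log(40n^2)=O(L).$$

By Lemma 5, all corrector and predictor steps in the loop, including the rejected ones, use $O(\sqrt n\,S)=O(\sqrt nL)$ systems.

*Safeguard steps.* Let $S'$ be the sum of $\log K_k$ over the iterations that end in a rejection. Since each iteration starts with $\rho(z)\le K_k^{14}$, Lemma 8 shows that the safeguard steps in the loop use $O(\sqrt{n\chi}\,S')$ systems.

Clearly, $S'\le S=O(L)$. Moreover, each value of $K$ accounts for at most $n+1$ rejections. The distinct values of $\log K$ form a geometric sequence with ratio $2$, and by Lemma 9 none exceeds $2\log K_*$. Hence

$$S'\le4(n+1)\log K_* .$$

Adding the three contributions gives (15). □

Finally, we specialize the theorem to the starting points used in [6].

**Corollary 2.** Fix $0<\alpha<1$ and $0<\tau\le\frac14$. Under the hypotheses of Theorem 1, suppose that $z^0\in\mathcal N^-_{2,\tau}(\alpha)$. Then Algorithm 1, followed by one more safeguard step, produces a point $z\in\mathcal N^-_{2,\tau}(\alpha)$ with $\mu(z)\le\varepsilon$ after solving

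$$O\Big(\sqrt n\,\log\frac{\mu_0}\varepsilon+n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa))\Big)$$

systems. If $\varepsilon\le\mu_0/n$, the count is also $O(\sqrt{n(1+\kappa)}\,\log(\mu_0/\varepsilon))$. The implied constants depend only on $\alpha$ and $\tau$.

**Proof.** By (2), $L=\log(\mu_0/\varepsilon)+O(\log n)$. At termination, $\rho(z)\le K^{14}$. Lemma 9 and the bound on $S$ give $\log K=O(\min\{L,\log K_*\})$. By Lemma 8, the cost of the extra step is therefore within (15), and both counts follow.

By (13), the extra step does not increase the gap, and its output satisfies $xs\ge\frac13\mu(z)e\ge\tau\mu(z)e$. Hence the output lies in $\mathcal N^-_{2,\tau}(\alpha)$. □

## 5. Conclusions

For $P_*(\kappa)$-LCPs with a given strictly feasible point, we replaced the product bound $O((1+\kappa)\sqrt nL)$ by the sum of $O(\sqrt nL)$ and $O(n^{3/2}\sqrt{1+\kappa}\,\log(n(1+\kappa)))$. Apart from $O(n\log(n(1+\kappa)))$ digits, every digit of accuracy is obtained at the classical rate for monotone problems, and the handicap need not be known.

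The constants were chosen to keep the proofs short, and we have not tested the method numerically. The result is not a polynomial-time algorithm for all sufficient LCPs, because $\kappa$ can be exponential in the input size. We leave open whether the factor $n^{3/2}$ or the power of $1+\kappa$ in the additive term can be reduced.

## References

[1] Ai, W. and Zhang, S. (2005), An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.*, 16(2), 400-417.

[2] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L.A. (2022), Interior point methods are not worse than simplex, *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 267-277.

[3] E.-Nagy, M. and Végh, L.A. (2026), Handicap reduction for linear complementarity problems, arXiv:2605.10701.

[4] El-Bakry, A.S., Tapia, R.A. and Zhang, Y. (1994), A study of indicators for identifying zero variables in interior-point methods, *SIAM Rev.*, 36(1), 45-72.

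[5] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph. (1996), Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.*, 62, 197-231.

[6] Kheirfam, B. and Chitsaz, M. (2015), A corrector-predictor arc-search interior point algorithm for $P_*(\kappa)$-LCP acting in a wide neighborhood of the central path, *Iranian Journal of Operations Research*, 6(2), 1-18.

[7] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer-Verlag, Berlin.

[8] Kojima, M., Megiddo, N. and Ye, Y. (1992), An interior point potential reduction algorithm for the linear complementarity problem, *Math. Program.*, 54, 267-279.

[9] Liu, X. and Potra, F.A. (2006), Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path, *SIAM J. Optim.*, 17(3), 871-890.

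[10] Ma, H., Végh, L.A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[11] Miao, J. (1995), A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, *Math. Program.*, 69, 355-368.

[12] Nesterov, Y. (2004), Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston.

[13] Potra, F.A. (2014), Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity, *SIAM J. Optim.*, 24(1), 1-28.

[14] Tardos, É. (1986), A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34(2), 250-256.

[15] Väliaho, H. (1997), Determining the handicap of a sufficient matrix, *Linear Algebra Appl.*, 253, 279-298.

[16] Vavasis, S.A. and Ye, Y. (1996), A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.*, 74, 79-120.
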